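# ON THE ZEROS OF A POISSON REGRESSION FUNCTION IN THE LIMIT THEOREM FOR THE NADARAYA–WATSON ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrated standardized error of the Nadaraya–Watson estimate of a Poisson regression function $\lambda$ is known to converge to a Wiener process if $\lambda$ is smooth and positive and the bandwidths satisfy $nb_n^2\to\infty$, $nb_n^4\to0$. It is determined how far positivity can be relaxed among continuous functions of bounded variation with $\lambda^{-1/2}$ integrable. For bandwidths $b_n=n^{-\gamma+o(1)}$, $1/4\le\gamma<1/2$, that lie in this range and satisfy a regularity condition, the compact subsets of $(0,1)$ that can be zero sets are characterized. Zeros are possible if and only if $\sum n^{-3/4}b_n<\infty$. For $b_n=n^{-\gamma}$, $1/4<\gamma<1/2$, the largest upper box dimension of such a zero set is $1-1/(4\gamma)$.

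2020 *Mathematics Subject Classification.* Primary 60F17; Secondary 62G08, 28A80.

*Key words and phrases.* Poisson regression function; Nadaraya–Watson estimate; Wiener process; Zero set; Box dimension.

Independent counts $Y_1,\dots,Y_n$ are observed at the points $x_i=(2i-1)/(2n)$. The count $Y_i$ has the Poisson distribution with mean $\lambda_i=\lambda(x_i)$, so that $Y_i=0$ if $\lambda_i=0$. The Nadaraya–Watson estimate [10, 13] of the regression function $\lambda$, with kernel $K$ and bandwidth $b_n$, is

$$\widehat\lambda_n(x)=\sum_{i=1}^n w_i(x)Y_i,\qquad w_i(x)=\frac{K((x-x_i)/b_n)}{\sum_{j=1}^nK((x-x_j)/b_n)} .$$

For $0<a<1/2$ put

$$\xi_n(t)=\sqrt n\int_a^t\frac{\widehat\lambda_n(x)-\lambda(x)}{\sqrt{\lambda(x)}}\,dx,\qquad a\le t\le1-a .$$

We say that $\lambda$ has *property* (W) if, for every $a$, the process $\xi_n$ converges in distribution in $C[a,1-a]$ to $W(t-a)$, where $W$ is a standard Wiener process. Babilua and Nadaraya [1, Theorem 2] established (W) when $nb_n^2\to\infty$, $nb_n^4\to0$, $\lambda$ has two bounded derivatives and $\inf\lambda>0$. They based a goodness-of-fit test on this result.

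Our purpose is to find how far the hypothesis $\inf\lambda>0$ can be relaxed. Under conditions $1^0$–$4^0$ below, Theorem 2 gives a necessary and sufficient condition for a compact set $Z\subset(0,1)$ to be the zero set of a function with property (W). If the condition fails, then (W) fails for *every* function of our class that vanishes on $Z$, whatever its behaviour near $Z$. For instance, with $b_n=n^{-1/4}(\log n)^{-\kappa}$, $\kappa>0$, a zero in $(0,1)$ is possible exactly when $\kappa>1$. With $b_n=n^{-\gamma}$, $1/4<\gamma<1/2$, the critical upper box dimension of $Z$ is $1-1/(4\gamma)$. At this dimension the answer depends on the order of the gaps of $Z$ as well as on their lengths.

General conditions for the weak convergence of smoothed empirical processes, which require a negligible bias, are given in [12, 14] and developed in [3, 7]. Weights that grow as a positive density becomes small are studied, for the uniform norm, in [6]. The integral square deviation in the present model is treated in [2]. The results closest to ours are analytic: Jiang and Lin [8] and Schikorra [11] bound the Hausdorff dimension of the zero set of a Sobolev, respectively fractional Sobolev, function with an integrable negative power. The exponent $1-1/(4\gamma)$ agrees with the bound of [11] applied to $\lambda^{1/4}$. Such bounds do not exclude any countable set, whereas Theorem 2 may exclude a convergent sequence or a single point. To our knowledge, the zero sets compatible with (W) have not been described before.

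We use the following conditions.

$1^0$. $K$ is an even probability density of bounded variation that vanishes for $|x|\ge1$.

$2^0$. $\lambda\ge0$ is continuous and of bounded variation on $[0,1]$, and $\int_0^1\lambda^{-1/2}(x)\,dx<\infty$.

$3^0$. $nb_n^2\to\infty$ and $nb_n^4\to0$.

The integrability in $2^0$ ensures that $\xi_n$ is defined. We write $K_h(x)=h^{-1}K(x/h)$, $s=\lambda^{1/2}$ and $\varphi=\lambda^{-1/2}$. Lebesgue measure is denoted by $|\cdot|$, and $c$, $C$ are positive constants. The first lemma is a form of [1, Lemma 1].

**Lemma 1.** *Let $1^0$ and $3^0$ hold. For large $n$, uniformly in $x\in[a,1-a]$, in $i$, and in functions $g$ of bounded variation on $[0,1]$,*

$$w_i(x)=\frac1nK_{b_n}(x-x_i)\Big(1+O\Big(\frac1{nb_n}\Big)\Big),\qquad \Big|\sum_iw_i(x)g(x_i)-K_{b_n}*g(x)\Big|\le C\,\frac{\sup|g|+\operatorname{Var}g}{nb_n}.$$

*Proof.* A Riemann sum at the points $x_i$ differs from the integral by at most $1/n$ times the variation of the integrand. Apply this to $K_{b_n}(x-\cdot)$ and to $K_{b_n}(x-\cdot)g(\cdot)$. □

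For $h<a$ define

$$\Delta(x,y)=\frac{(s(y)-s(x))^2}{s(x)},\qquad D_a(h)=\int_a^{1-a}\!\!\int K_h(x-y)\Delta(x,y)\,dy\,dx,$$

$$S(t)=\int_0^ts(x)\,dx,\qquad F_h=K_h*S-S,\qquad R_a(h)=\max_{a\le t\le1-a}|F_h(t)| .$$

Since $K$ is even, $F_h(t)=\int K(u)\int_t^{t+hu}(s(y)-s(t))\,dy\,du$. Hence

$$|F_h(t)|\le h\max_{|y-t|\le h}|s(y)-s(t)|. \tag{1}$$

The identity $(\lambda(y)-\lambda(x))\varphi(x)=2(s(y)-s(x))+\Delta(x,y)$ gives

$$B_h(t):=\int_a^t(K_h*\lambda-\lambda)\varphi\,dx=2\big(F_h(t)-F_h(a)\big)+\int_a^t\!\!\int K_h(x-y)\Delta(x,y)\,dy\,dx. \tag{2}$$

We first show that the two terms on the right cannot cancel, and that the second also controls the random error near the zeros of $\lambda$.

**Theorem 1.** *Let $1^0$–$3^0$ hold.*

(a) *Property* (W) *holds if and only if $\sqrt n\,[D_a(b_n)+R_a(b_n)]\to0$ for every $a$.*

(b) *If $\max_t|\xi_n(t)|$ is bounded in probability for every $a$, then $\sqrt n\,D_a(b_n)=O(1)$ for every $a$.*

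*Proof.* Since $\varphi$ is integrable and $nb_n^2\to\infty$, Lemma 1 gives, uniformly in $t$,

$$\mathbf E\,\xi_n(t)=\sqrt n\,B_{b_n}(t)+o(1). \tag{3}$$

Further, $\xi_n(t)-\mathbf E\,\xi_n(t)=\sum_ic_i(t)(Y_i-\lambda_i)$, where $c_i(t)=\sqrt n\int_a^tw_i\varphi\,dx$. For $t<t'$,

$$0\le c_i(t')-c_i(t)\le C(nb_n^2)^{-1/2}\int_t^{t'}\varphi\,dx. \tag{4}$$

For real coefficients with $\max_i|e_i|\to0$ and fixed $\tau$, the Poisson characteristic function gives

$$\mathbf E\exp\Big\{\mathrm i\tau\sum_ie_i(Y_i-\lambda_i)\Big\}=\exp\Big\{-\frac{\tau^2}2(1+o(1))\sum_i\lambda_ie_i^2\Big\}. \tag{5}$$

*Necessity in* (a), *and* (b). Let $t_n$ maximize $|\mathbf E\,\xi_n(t)|$. Under (W), along any subsequence with $t_n\to t$, we have $\xi_n(t_n)\xrightarrow{d}N(0,t-a)$. Taking moduli in (5) shows that the variances tend to $t-a$. Then $\exp\{\mathrm i\tau\mathbf E\,\xi_n(t_n)\}\to1$ for all $\tau$, so $\mathbf E\,\xi_n(t_n)\to0$. By (3), $\max|B_{b_n}|=o(n^{-1/2})$.

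Under the hypothesis of (b), the characteristic functions of $\xi_n(t_n)$ have modulus at least $1/2$ at some fixed $\tau\ne0$. By (5) the variances are bounded, and by Chebyshev's inequality so are the means. Thus $\max|B_{b_n}|=O(n^{-1/2})$.

Let $a<a'<1/2$. Take a smooth $\chi\ge0$ supported in $(a,1-a)$ and equal to one on $[a',1-a']$. Multiplying the derivative of (2) by $\chi$ and integrating, we obtain

$$D_{a'}(h)\le-\int\chi'B_h\,dx-2\int s\,(K_h*\chi-\chi)\,dx\le C\max|B_h|+Ch^2 .$$

As $\sqrt n\,b_n^2\to0$ and $a$, $a'$ are arbitrary, this proves (b). Under (W) it gives $\sqrt nD_a(b_n)\to0$ for every $a$. Then, by (2), the oscillation of $F_{b_n}$ on $[a,1-a]$ is $o(n^{-1/2})$. Also $\int\chi F_h\,dx=\int S(K_h*\chi-\chi)\,dx=O(h^2)$. Hence $\sqrt nR_a(b_n)\to0$.

*Sufficiency in* (a). By (2) and (3), $\mathbf E\,\xi_n\to0$ uniformly. With $\varphi=\infty$ at the zeros of $\lambda$, put

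$$\widetilde c_i(t)=\sqrt n\int_a^tw_i(x)\min\{\varphi(x),2\varphi(x_i)\}\,dx,\qquad \zeta_n(t)=\sum_i\widetilde c_i(t)(Y_i-\lambda_i).$$

The function $\Psi_x(v)=(v-2s(x)\sqrt v)_+$, $v\ge0$, vanishes at zero and has Lipschitz constant at most one. Moreover, $\varphi(x)\Psi_x(\lambda(y))\le\Delta(x,y)$. Lemma 1 with $g=\Psi_x\circ\lambda$ yields

$$\sum_i\lambda_i(c_i-\widetilde c_i)(1-a)=\sqrt n\int_a^{1-a}\varphi(x)\sum_iw_i(x)\Psi_x(\lambda_i)\,dx\le\sqrt nD_a(b_n)+o(1). \tag{6}$$

The functions $c_i-\widetilde c_i$ are nonnegative and nondecreasing, and $\mathbf E|Y_i-\lambda_i|\le2\lambda_i$. Therefore $\mathbf E\max|\xi_n-\mathbf E\,\xi_n-\zeta_n|\to0$.

It remains to treat $\zeta_n$, for which only $1^0$–$3^0$ are needed. For $(i-1)/n<y\le i/n$ let

$$g_{n,t}(y)=\sqrt{n\lambda_i}\;\widetilde c_i(t)=n\int_a^tw_i(x)\min\{s(x_i)/s(x),2\}\,dx .$$

These functions are uniformly bounded. They tend to $I_{[a,t]}(y)$ whenever $\lambda(y)>0$ and $y\ne a,t$, hence almost everywhere. Thus

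$$\mathbf E\,\zeta_n(t)\zeta_n(t')=\int_0^1g_{n,t}\,g_{n,t'}\,dy\to\min(t,t')-a,$$

and (5) gives the convergence of the finite-dimensional distributions.

Let $t<t'$ and $e_i=\widetilde c_i(t')-\widetilde c_i(t)$. Since $\sum_iw_i=1$, we have $\sum\lambda_ie_i^2\le C\int(g_{n,t'}-g_{n,t})\,dy\le C(t'-t)$. The $e_i$ also satisfy the bound in (4). Consequently,

$$\mathbf E|\zeta_n(t')-\zeta_n(t)|^4=3\Big(\sum\lambda_ie_i^2\Big)^2+\sum\lambda_ie_i^4\le C\Big(\int_t^{t'}(1+\varphi)\,dx\Big)^2 .$$

Since $\zeta_n(a)=0$, this bound by the squared increment of a continuous nondecreasing function implies tightness [4, Theorem 12.3]. □

**Corollary 1.** *Let $1^0$ and $2^0$ hold. Then* (W) *holds for every sequence $b_n$ satisfying $3^0$ if and only if $\lambda$ is positive and locally Lipschitz on $(0,1)$.*

*Proof.* For such $\lambda$, both $D_a(h)$ and $R_a(h)$ are $O(h^2)$, and Theorem 1 applies.

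Conversely, suppose that $R_a(t_k)/t_k^2\to\infty$ for some $t_k\to0$. Put $n_k=\lceil\max\{R_a(t_k)^{-2},t_k^{-3}\}\rceil$, and pass to a subsequence on which $n_k$ increases. Set $b_{n_k}=t_k$, and $b_n=n^{-1/3}$ for the other $n$. This sequence satisfies $3^0$, but $\sqrt{n_k}R_a(b_{n_k})\ge1$, contrary to Theorem 1. Hence $R_a(h)=O(h^2)$.

We now use the classical saturation argument. For smooth $\chi$ supported in $(a,1-a)$,

$$h^{-2}\int\chi F_h\,dx\to-\frac12\int u^2K(u)\,du\int s\chi'\,dx .$$

So $|\int s\chi'|\le C\int|\chi|$, and $s$ is Lipschitz on $[a,1-a]$. A zero of $s$ there would make $1/s$ nonintegrable. □

**Remark 1.** For a given bandwidth sequence, zeros may be allowed. If $\lambda(x)=|x-1/2|^p$, $0<p<2$, a change of scale gives $D_a(h)\asymp h^{1+p/2}$, and (1) gives $R_a(h)\le h^{1+p/2}$. Under $1^0$ and $3^0$, property (W) is then equivalent to $nb_n^{2+p}\to0$.

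To describe all possible zero sets, we require some regularity of the bandwidth.

$4^0$. For large $n$, $b_n=b(n)$, where $b$ is a positive $C^1$ function and $\gamma(v)=-vb'(v)/b(v)$ tends to a limit $\gamma\in[1/4,1/2)$ as $v\to\infty$. If $\gamma=1/4$, then $\gamma(v)$ is nonincreasing for large $v$.

Conditions $3^0$ and $4^0$ hold for $b_n=n^{-\gamma}(\log n)^{-\kappa}$ if $1/4<\gamma<1/2$, or if $\gamma=1/4$ and $\kappa>0$. *From here on, $1^0$, $3^0$ and $4^0$ are assumed.*

Note that $b_{n+1}/b_n\to1$. Also $\gamma(v)>1/4$ for large $v$, since otherwise $vb^4(v)$ would be eventually constant. For small $h$ define $\varepsilon(h)$ by $\varepsilon(b(v))=v^{-1/2}$, and let $\beta(h)=h\varepsilon'(h)/\varepsilon(h)$, so that $\beta(b(v))=1/(2\gamma(v))$. Extend $\varepsilon$ to all $h>0$ by keeping $\beta$ constant. Then $1<\beta_0\le\beta(h)<2$ for some $\beta_0$, and $2-\beta(t)\le C(2-\beta(h))$ for $t\le h$. In particular,

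$$q^{\beta_0}\le\varepsilon(qh)/\varepsilon(h)\le q^2,\qquad q\ge1. \tag{7}$$

Put

$$A(h)=\frac{\varepsilon(h)}{h^2},\qquad T(h)=\int_0^h\varepsilon^{-1/2}(t)\,dt\le\infty .$$

The function $A$ decreases, $A'=(\beta-2)A/h$, and $A(0+)=\infty$ by $3^0$. Integrating $(A^{-1/2})'=(1-\beta/2)\varepsilon^{-1/2}$ gives $h\varepsilon^{-1/2}(h)\le C(2-\beta(h))T(h)$. Also $T(h)\ge h\varepsilon^{-1/2}(h)$. Hence

$$\frac{\sqrt{\varepsilon(h)}}{T(h)}\le\frac{\varepsilon(h)}h,\qquad \frac{\sqrt{\varepsilon(h)}}{h^2T(h)}\le-CA'(h). \tag{8}$$

For small $t$ we have $\sum_{n:\,b_n>t}n^{-3/4}\asymp\varepsilon^{-1/2}(t)$. Integration in $t$ shows that

$$T(1)<\infty\iff\sum_nn^{-3/4}b_n<\infty. \tag{9}$$

Let $Z\subset(0,1)$ be nonempty and compact, and let $\rho(x)=\operatorname{dist}(x,Z)$. Denote by $\ell_1\ge\ell_2\ge\cdots$ the lengths of the components of $[0,1]\setminus Z$, which we call gaps. Our condition on $Z$ is the following.

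**Condition (C).** *For every probability measure $\mu$ on $Z$ and every summable sequence $p_n\ge0$,*

$$\int_0^1\Big(\sum_np_n\frac{\sqrt n}{b_n}\,\mu\big([x-b_n,x+b_n]\big)\Big)^{1/3}dx<\infty .$$

Write $V_h\mu(x)=\mu([x-h,x+h])/(h\varepsilon(h))$ and $h_j=2^{-j}$. By (7), $V_h\mu\le8V_{h'}\mu$ for $h\le h'\le2h$. Finitely many terms of the sum contribute a bounded function. Therefore (C) is equivalent to

$$I(\mu,p):=\int_0^1\Big(\sum_{j\ge0}p_jV_{h_j}\mu\Big)^{1/3}dx<\infty \tag{10}$$

for all probability measures $\mu$ on $Z$ and all probability vectors $p=(p_j)$.

For a positive integrable function $f$ on $[0,1]$, let

$$Q_f(h)=\frac1h\iint\limits_{\rho(x)\le h,\ |x-y|\le h}\frac{f(x)}{f^2(y)}\,dx\,dy,\qquad x,y\in[0,1].$$

Clearly $Q_f(h)\le2Q_f(h')$ for $h\le h'\le2h$. Theorem 2 rests on four lemmas, which connect (W) and (C) through this quantity.

**Lemma 2.** *Let $\lambda$ satisfy $2^0$ and vanish on $Z\subset(a,1-a)$. If $\sqrt nD_a(b_n)=O(1)$, then $Q_\varphi(h)\le C\varepsilon(h)$ for all $h>0$.*

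*Proof.* Since $Q_\varphi\le2\max\lambda\int\varphi$, only small $h$ need be considered. By $1^0$, the kernel is bounded below by a positive constant on some interval $[u,q^2u]$ with $u>0$, $q>1$. For small $t$ choose $n$ with $t/q\le ub_n\le t$. The integral of $\Delta$ over the set $\{a\le x\le1-a,\ t\le|x-y|\le qt\}$ is then at most $Cb_nD_a(b_n)\le Ct\varepsilon(t)$. Summing over $t=hq^{-k}$, $k\ge1$, we get

$$\iint\limits_{a\le x\le1-a,\ |x-y|\le h}\Delta(x,y)\,dx\,dy\le Ch\,\varepsilon(h). \tag{11}$$

Put $g=\lambda^{1/4}$, so that $(g(x)-g(y))^2\le\Delta(x,y)$. Choose a maximal set of points $z_i\in Z$ with mutual distances at least $h$, and let $J_{ik}=[z_i-2^{1-k}h,\,z_i+2^{1-k}h]$, $k\ge0$. The intervals $J_{i0}$ cover $\{\rho\le h\}$. For fixed $k$, no point lies in more than five of the $J_{ik}$.

Let $m_{ik}$ be the mean of $g$ on $J_{ik}$, and set

$$v_{ik}=\int_{J_{ik}}(g-m_{ik})^2dx=\frac1{2|J_{ik}|}\iint_{J_{ik}\times J_{ik}}(g(x)-g(y))^2\,dx\,dy .$$

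By (11), $\sum_iv_{ik}\le C\varepsilon(2^{-k}h)$. We have $|m_{i,k+1}-m_{ik}|^2\le v_{ik}/|J_{i,k+1}|$, and $m_{ik}\to g(z_i)=0$ as $k\to\infty$. Hence $\|g\|_{L^2(J_{i0})}\le C\sum_k(2^kv_{ik})^{1/2}$. Minkowski's inequality and (7) give

$$\Big(\int_{\rho\le h}s\,dx\Big)^{1/2}\le C\sum_{k\ge0}\big(2^k\varepsilon(2^{-k}h)\big)^{1/2}\le C\sqrt{\varepsilon(h)} .$$

The lemma follows from this bound, (11), and the inequality $\varphi(x)\lambda(y)\le2\Delta(x,y)+2s(x)$. □

**Lemma 3.** *If $Q_f(h)\le C\varepsilon(h)$, $h>0$, for some positive integrable $f$, then* (C) *holds.*

*Proof.* Fix $\mu$ and $p$, and extend $f$ by zero outside $[0,1]$. Consider the maximal function of $\mu$ with respect to the measure $f\,dx$:

$$M(y)=\sup_{h>0}\frac{\mu([y-h,y+h])}{\int_{y-h}^{y+h}f\,dx}.$$

The weak-type maximal inequality on the line gives $\int_{M>\tau}f\,dy\le C/\tau$. Hence $\int_0^1M^{1/2}f\,dy<\infty$. Since $\mu$ is carried by $Z$, we have $V_h\mu\le MH_h$ almost everywhere, where

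$$H_h(y)=\frac{I\{\rho(y)\le h\}}{h\varepsilon(h)}\int_{y-h}^{y+h}f\,dx,\qquad \int_0^1H_hf^{-2}\,dy\le\frac{2Q_f(2h)}{\varepsilon(h)}\le C .$$

With $H=\sum p_jH_{h_j}$, Hölder's inequality gives

$$I(\mu,p)\le\int_0^1(MH)^{1/3}dy\le\Big(\int_0^1M^{1/2}f\,dy\Big)^{2/3}\Big(\int_0^1Hf^{-2}\,dy\Big)^{1/3}<\infty. \qquad\square$$

In the converse direction we turn a bound in $L^{1/3}$ into a weight, as in Maurey's factorization theory [9]. The weight depends on $\mu$, and we choose $\mu$ by a fixed point argument.

**Lemma 4.** *Let* (C) *hold. Then $|Z|=0$, and there is a positive locally Lipschitz function $f$ on $[0,1]\setminus Z$ such that*

$$\int_0^1f\,dx\le1,\qquad |f'|\le2f/\rho\ \text{ a.e.},\qquad Q_f(h)\le\eta(h)\varepsilon(h),\quad0<h\le1, \tag{12}$$

*where $\eta$ is bounded and nondecreasing, and $\eta(0+)=0$.*

*Proof.* If $|Z|>0$, take for $\mu$ the normalized Lebesgue measure on $Z$, and take $p_j=c\,\varepsilon(h_j)$. The sum in (10) is then infinite at every density point of $Z$. So $|Z|=0$.

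*Step 1: a uniform bound.* Let $I_k^*$ be the supremum of $I(\mu,p)$ over all $\mu$ and all $p$ supported on $\{j\ge k\}$. We claim that $I_k^*\to0$.

Otherwise there are $c>0$, measures $\mu^k$, and vectors $p^k$ supported on $\{j\ge k\}$ such that the functions $U_k=\sum_jp_j^kV_{h_j}\mu^k$ satisfy $c\le\int U_k^{1/3}<\infty$. The function $U_k$ vanishes outside $\{\rho\le h_k\}$, and the measure of this set tends to zero. We can therefore choose $k_1<k_2<\cdots$ such that the integral of $U_{k_l}^{1/3}$ over $\{h_{k_{l+1}}<\rho\le h_{k_l}\}$ is at least $c/2$. These sets are disjoint. For probabilities $\alpha_l$ proportional to $l^{-3/2}$, we obtain

$$I\Big(\sum_l\alpha_l\mu^{k_l},\ \sum_l\alpha_lp^{k_l}\Big)\ge\frac c2\sum_l\alpha_l^{2/3}=\infty .$$

This contradicts (10) and proves the claim. It follows that $I_0^*<\infty$, since the cube root is subadditive and each $V_{h_j}\mu$ is bounded uniformly in $\mu$.

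Choose $j_1<j_2<\cdots$ with $I^*_{j_l}\le2^{-l}$, and put $m_j=1+\#\{l:j_l\le j\}$. Then $m_j\to\infty$ and $m_{j+1}\le m_j+1$. By subadditivity, for all $\mu$ and $p$,

$$\int_0^1\Big(\sum_jp_jm_jV_{h_j}\mu\Big)^{1/3}dx\le I_0^*+1. \tag{13}$$

Define

$$\delta_j=\frac{\varepsilon(h_j)}{m_j},\qquad P_j(x)=\frac{h_j^3}{\delta_j(h_j+|x|)^4}.$$

For $|x|\le1$ we have $\delta_jP_j(x)\le16\sum_{i=0}^j8^{i-j}h_i^{-1}I\{|x|\le h_i\}$. By (7), $\delta_i/\delta_j\le(1+j-i)4^{j-i}$ for $i\le j$. Thus, on $[0,1]$,

$$P_j*\mu\le16\sum_{i=0}^j(1+j-i)2^{i-j}m_iV_{h_i}\mu .$$

The coefficients $(1+j-i)2^{i-j}$ have sum at most $4$. So (13) gives a constant $C_0$ such that

$$\int_0^1\Big(\sum_jp_j\,P_j*\mu\Big)^{1/3}dx\le C_0\quad\text{for all }\mu\text{ and }p. \tag{14}$$

*Step 2: a fixed point.* Fix $N$. The functions $P_0*\mu,\dots,P_N*\mu$ are positive elements of $C[0,1]$, and they depend continuously on $\mu$ in the weak topology. Let $U_\mu$ maximize $\int_0^1U^{1/3}dx$ over their convex hull. By strict concavity $U_\mu$ is unique. By uniqueness and the compactness of the simplex, it depends continuously on $\mu$.

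Put $\Phi=\int_0^1U_\mu^{1/3}dx$ and $f_\mu=U_\mu^{1/3}/\Phi$. By (14), $\Phi\le C_0$. The derivative of the maximized functional in the direction $P_j*\mu-U_\mu$ is nonpositive, that is, $\int U_\mu^{-2/3}(P_j*\mu)\,dy\le\Phi$. Hence

$$\int_0^1f_\mu^{-2}\,(P_j*\mu)\,dy\le C_0^3,\qquad j\le N. \tag{15}$$

Since $|P_j'(x)|\le4P_j(x)/|x|$, we also have $|f_\mu'|\le2f_\mu/\rho$ outside $Z$.

Let $\Pi(x)$ be the point of $Z$ nearest to $x$, the left one in case of a tie. Send $\mu$ to the image of the probability measure $f_\mu\,dx$ under $\Pi$. This is a continuous map of the weakly compact convex set of probability measures on $Z$ into itself. By the Schauder–Tychonoff theorem it has a fixed point $\mu$. Write $f_N$ for the corresponding $f_\mu$.

If $\rho(x)\le h_j$ and $|x-y|\le h_j$, then $|y-\Pi(x)|\le2h_j$. Therefore

$$P_j*\mu(y)=\int_0^1P_j(y-\Pi(x))f_N(x)\,dx\ge\frac1{81\,\delta_jh_j}\int\limits_{\rho(x)\le h_j,\ |x-y|\le h_j}f_N(x)\,dx .$$

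By (15), $Q_{f_N}(h_j)\le81C_0^3\delta_j$ for $j\le N$.

*Step 3: the limit.* The case $j=0$ gives $\int f_N^{-2}\le C$. We also have $\int f_N=1$ and $|(\log f_N)'|\le2/\rho$. Hence the functions $\log f_N$ are uniformly bounded and uniformly Lipschitz on each compact interval in $[0,1]\setminus Z$. A subsequence of $f_N$ converges locally uniformly there to a positive function $f$ with $|f'|\le2f/\rho$ a.e. By Fatou's lemma, $\int f\le1$ and $Q_f(h_j)\le C\varepsilon(h_j)/m_j$ for all $j$. Since $m_j\to\infty$, this gives (12). □

**Lemma 5.** *Let $|Z|=0$ and let $f$ be as in Lemma* 4. *Put $\lambda=f^{-2}$ outside $Z$ and $\lambda=0$ on $Z$. Then $\lambda$ satisfies $2^0$ and* (W). *Moreover, $T(1)<\infty$ and $\sum_kkT^2(\ell_k)<\infty$.*

*Proof.* Cut every gap at its midpoint, except the two gaps containing $0$ and $1$. On each resulting interval $\omega$ use the coordinate $t=\rho(x)\in(0,|\omega|]$. Let $f_\omega(t)$ be $f$ in this coordinate, and put

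$$r_\omega(t)=\int_0^tf_\omega(u)\,du,\qquad e_\omega(t)=\frac{r_\omega(t)}{f_\omega^2(t)} .$$

Sums at a given $t$ extend over those $\omega$ with $|\omega|\ge t$.

By (12), $f_\omega\le4f_\omega(t)$ on $[t/2,t]$. In $Q_f(t)$ keep only the pairs $x,y$ in the same $\omega$ with $t/2\le\rho(y)\le t$. This gives

$$\sum_\omega e_\omega(t)\le32\,Q_f(t)\le32\,\eta(t)\varepsilon(t). \tag{16}$$

Since $2\sqrt{r_\omega(t)}=\int_0^te_\omega^{-1/2}du$, it follows that $T$ is finite. By Hölder's inequality,

$$T^3(t)\le\Big(\int_0^te_\omega^{-1/2}du\Big)^2\int_0^te_\omega\varepsilon^{-3/2}du=4r_\omega(t)\int_0^te_\omega\varepsilon^{-3/2}du .$$

Together with (16), this yields $\sum_\omega1/r_\omega(t)\le CT^{-2}(t)$. The Cauchy–Schwarz inequality and (8) now give

$$\sigma(t):=\sum_\omega\frac1{f_\omega(t)}=\sum_\omega\Big(\frac{e_\omega(t)}{r_\omega(t)}\Big)^{1/2}\le C\frac{\sqrt{\eta(t)\varepsilon(t)}}{T(t)}\le C\sqrt{\eta(t)}\,\frac{\varepsilon(t)}t. \tag{17}$$

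Outside $Z$ we have $s=1/f\le\sigma(\rho)$ and $|s'|\le2s/\rho$ a.e. So $s$ is continuous on $[0,1]$. It vanishes on $Z$, so its variation is at most the sum of its variations on the gaps. This sum is at most $2\int_0^1\sigma(t)t^{-1}dt$, which is finite by (7) and (17). Thus $2^0$ holds.

Let $|x-y|\le h$ and $h\to0$. If $\rho(x)\le2h$, then $s(x)$ and $s(y)$ are both at most $C\sqrt{\eta(3h)}\,\varepsilon(h)/h$. If $\rho(x)>2h$, then

$$|s(x)-s(y)|\le Ch\sup_{h\le t\le1}\sqrt{\eta(t)}A(t)=o(hA(h)),$$

because $A$ decreases and $A(0+)=\infty$. By (1), $R_a(h)=o(\varepsilon(h))$.

For $D_a(h)$ we distinguish the same two cases. Since $\Delta(x,y)\le f(x)f^{-2}(y)+s(x)$, the points with $\rho(x)\le2h$ contribute at most

$$CQ_f(2h)+\int_0^{2h}\sigma(t)\,dt=o(\varepsilon(h)).$$

If $\rho(x)>2h$, then $\rho\ge\rho(x)/2$ and $s\le Cs(x)$ between $x$ and $y$. Hence $\Delta(x,y)\le Ch^2s(x)/\rho^2(x)$. By (17) and (8), these points contribute at most

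$$Ch^2\int_h^1\frac{\sigma(t)}{t^2}\,dt\le Ch^2\int_h^1\sqrt{\eta(t)}\,|A'(t)|\,dt=o(h^2A(h))=o(\varepsilon(h)).$$

As $\varepsilon(b_n)=n^{-1/2}$ for large $n$, Theorem 1 gives (W).

Finally, let $\nu(t)$ be the number of $\omega$ with $|\omega|\ge t$. Then $\nu^2(t)\le\sigma(t)\sum_\omega f_\omega(t)$, so (17) gives $\int_0^1\nu^2TT'\,dt\le C\int f<\infty$. On the other hand, $\nu^2(t)\ge\sum_kk\,I\{\ell_k\ge2t\}$. Hence $\sum kT^2(\ell_k/2)<\infty$. By concavity, $T(\ell_k)\le2T(\ell_k/2)$. □

**Theorem 2.** *Let $1^0$, $3^0$ and $4^0$ hold, and let $Z\subset(0,1)$ be nonempty and compact. The following statements are equivalent.*

(a) *$Z$ is the zero set of a function $\lambda$ satisfying $2^0$ and* (W).

(b) *There is a function $\lambda$ satisfying $2^0$ and vanishing on $Z$ for which $\max_t|\xi_n(t)|$ is bounded in probability for every $a$.*

(c) *$Z$ satisfies Condition* (C).

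*Proof.* Clearly (a) implies (b). Theorem 1(b) and Lemmas 2 and 3 show that (b) implies (c). Lemmas 4 and 5 show that (c) implies (a). □

We call such sets $Z$ *admissible*. By (c), admissibility does not depend on the kernel.

**Corollary 2.** *Assume the conditions of Theorem* 2.

(a) *If $|Z|=0$ and $\sum_kT(\ell_k)<\infty$, then $Z$ is admissible. If $Z$ is admissible, then $|Z|=0$ and $\sum_kkT^2(\ell_k)<\infty$.*

(b) *If $\sum_nn^{-3/4}b_n=\infty$, then every $\lambda$ satisfying $2^0$ and* (W) *is positive on $(0,1)$. If the series converges, then every nonempty finite subset of $(0,1)$ is admissible.*

(c) *Let $b_n=n^{-\gamma}$, $1/4<\gamma<1/2$, and $\theta=1-1/(4\gamma)$. Then $Z$ is admissible if its upper box dimension is less than $\theta$. It is not admissible if this dimension exceeds $\theta$.*

*Proof.* (a) For $f=\varepsilon^{-1/2}(\rho)$ we have $\int f\le2\sum T(\ell_k)$ and $Q_f(h)\le2\varepsilon(2h)\int f$. So Lemma 3 gives the first assertion. The second follows from Lemmas 4 and 5.

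(b) By (a) and (9), a finite set is admissible exactly when the series converges. If $\lambda$ satisfies $2^0$ and (W) and vanishes at $z\in(0,1)$, then $\{z\}$ is admissible by Theorem 2.

(c) Here $\varepsilon(h)=h^{2-2\theta}$ and $T(h)=h^\theta/\theta$. A set of positive measure has dimension one and is not admissible, so let $|Z|=0$. Then $|\{\rho\le h\}|\asymp\sum\min(\ell_k,h)$, so the upper box dimension equals $\inf\{t>0:\sum\ell_k^t<\infty\}$. The sufficient condition in (a) reads $\sum\ell_k^\theta<\infty$. The necessary condition implies $\ell_k=O(k^{-1/\theta})$, since $\ell_k$ is nonincreasing. □

The dimension $\theta$ is attained, and (C) cannot be replaced by a condition on the lengths of the gaps.

**Corollary 3.** *Let $1^0$ hold and $b_n=n^{-\gamma}$, $1/4<\gamma<1/2$. There are compact null sets $Z_1,Z_2\subset(0,1)$ with the same sequence $(\ell_k)$, both of upper box dimension $\theta=1-1/(4\gamma)$, such that $Z_2$ is admissible and $Z_1$ is not.*

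*Proof.* For $k\ge0$ put $L_k=\frac12(2^k(k+1))^{-1/\theta}$ and $g_k=L_k-2L_{k+1}$. Since $\theta<1/2$, we have $L_k/2\le g_k\le L_k$. Also $\sum2^kg_k=1/2$ and $2^kg_k^\theta\asymp(k+1)^{-1}$.

Let $Z_1\subset[1/4,3/4]$ be the symmetric Cantor set whose $k$th generation consists of $2^k$ intervals of length $L_k$. It has $2^k$ inner gaps of length $g_k$ for each $k$, so its upper box dimension is $\theta$. Let $\mu$ give mass $2^{-k}$ to each interval of generation $k$, and choose $j(k)$ with $L_k\le h_{j(k)}<2L_k$. On the gaps just mentioned, $V_{h_{j(k)}}\mu\ge c2^{-k}L_k^{2\theta-3}$. Hence

$$I(\mu,p)\ge c\sum_kp_{j(k)}^{1/3}(k+1)^{-2/3}.$$

This is infinite for $p_{j(k)}$ proportional to $(k+2)^{-1}\log^{-2}(k+2)$. So $Z_1$ is not admissible.

Now place the same inner gaps side by side in $[1/4,3/4]$, in nonincreasing order of length from left to right. Let $Z_2$ consist of their endpoints and the point $3/4$. Let $G_k$ be the block formed by the $2^k$ gaps of length $g_k$. Put $f=\rho^{\theta-1}/(k+1)$ on $G_k$, and $f=\rho^{\theta-1}$ outside $[1/4,3/4]$. Then

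$$\int_{G_k\cap\{\rho\le h\}}f\,dx\le\frac{C2^k\min(h,g_k)^\theta}{k+1}\le\frac C{(k+1)^2}. \tag{18}$$

Thus $f$ is integrable. Since $f^{-2}$ is bounded, it suffices to estimate $Q_f(h)$ for small $h$.

For a pair $(x,y)$ occurring in $Q_f(h)$, we have $f^{-2}(y)\le C\varepsilon(h)$ if $x<1/4$ or $y\notin[1/4,3/4]$. The same bound holds if $y\in G_l$ and $|G_{l+1}|\le h$, because $(l+1)^2\varepsilon(g_l)\le C\varepsilon(2^{l+1}g_{l+1})$. All these pairs contribute $O(\varepsilon(h))$.

For the remaining pairs, $y\in G_l$ and $x\in G_k$ with $k\le l+1$. Choose $m$ with $g_{m+1}<h\le g_m$. The sequence $(l+1)^2\varepsilon(g_l)$ eventually decreases at a geometric rate, and $g_{l+1}\asymp g_l$. Therefore

$$f^{-2}(y)\le(l+1)^2\varepsilon\big(\min(2h,g_l)\big)\le C\min\big\{(m+1)^2\varepsilon(h),\ (k+1)^2\varepsilon(g_k)\big\}.$$

By (18), the remaining pairs contribute at most

$$C(m+1)^2\varepsilon(h)\,h^\theta\sum_{k\le m}\frac{2^k}{k+1}+C\sum_{k>m}\varepsilon(g_k)\le C\varepsilon(h).$$

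By Lemma 3, $Z_2$ is admissible. □

The goodness-of-fit test of [1] is based on $\max_t\xi_n(t)$, computed with the hypothesized function in place of $\lambda$. An inadmissible set of zeros makes it reject a true hypothesis, in the following sense.

**Corollary 4.** *Let $1^0$–$4^0$ hold, and let $\lambda$ be positive and Lipschitz near $a$ and $1-a$. If $\lambda$ vanishes on a compact set $Z\subset(a,1-a)$ that violates* (C), *then for every critical value $u$,*

$$\limsup_{n\to\infty}\mathbf P\Big\{\max_{a\le t\le1-a}\xi_n(t)>u\Big\}=1 .$$

*Proof.* By Lemmas 2 and 3, $d_n=\sqrt nD_a(b_n)$ tends to infinity along a subsequence. By (1), $F_h(a)$ and $F_h(1-a)$ are $O(h^2)$. So (2) and (3) give $\mathbf E\,\xi_n(1-a)=d_n+o(1)$. By (4) and (6), the variance of $\xi_n(1-a)$ is at most

$$2\,\mathbf E\,\zeta_n^2(1-a)+2\sum_i\lambda_i(c_i-\widetilde c_i)^2(1-a)\le C(1+d_n).$$

Chebyshev's inequality completes the proof. □

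**Remark 2.** The countable set $Z=\{1/2\}\cup\{1/2+1/k:k\ge3\}$ has upper box dimension $1/2$. It is therefore inadmissible for every bandwidth $n^{-\gamma}$, $1/4<\gamma<1/2$, that is, for every power bandwidth allowed in [1, Theorem 2]. The function $\lambda=\rho^{3/4}$ satisfies $2^0$, and Corollary 4 applies to it whenever $a<1/6$.
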